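# Enforceable trade-offs between performance and detectability under control-channel attacks on finite ergodic Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the max-min problem between the controller of a Markov decision process (MDP) and an adversary who replaces its actions. The adversary is limited by the Kullback–Leibler information that the attack reveals. The MDP is finite and known to the controller, and it is either ergodic or has a state that is recurrent under all policies. Both players may use memory and randomization.

Our main result is a necessary and sufficient condition for a curve of loss against information to be enforced by one controller, against all attacks and at all horizons, up to a factor $1+\eta$ and an additive constant. The same condition characterizes the attainable trade-offs between loss and detection delay. It follows that a controller who does not know the adversary's budget can come within a factor $2+\eta$, plus a constant, of one who does. The factor 2 is the best possible over this class of MDPs, and stationary policies achieve no uniform factor. When the budget is known, a deterministic stationary policy is optimal up to an additive constant, but computing the value of the game is NP-hard.

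## 1 Introduction

Policies for Markov decision processes are often deployed over channels that an adversary can corrupt. An adversary who wants to remain in the system must limit the statistical evidence that the attack leaves. Russo and Proutiere [21] made this precise for attacks on the control channel. They measure detectability by an information rate $I$, which determines the delay $\ln\bar T/I$ of the best detector with mean time to false alarm $\bar T$. They then compute attacks on a fixed policy of the victim.

The victim needs to know which policy to deploy. This question is left open in [21], as a max-min problem in performance and detectability. It has two difficulties. The attacks allowed by an information budget depend on the victim's policy. Moreover, the budget is the adversary's choice, and the victim does not know it. A cautious policy wastes reward against a faint attack, while a policy that is optimal without attack may collapse under a strong one. A defense should therefore be judged by its whole curve of loss against information.

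We determine which curves can be enforced, for finite MDPs that are known to the victim and satisfy a recurrence condition (Assumption 1). Let $u(\lambda)$ be the value of the stochastic game in which the adversary collects the victim's loss and pays $\lambda$ per unit of information.

1. With a known information rate $\varepsilon$, the value of the game is $L(\varepsilon)=\inf_\lambda\{u(\lambda)+\lambda\varepsilon\}$. This formula is accurate to an additive constant at every horizon (Theorem 1).
2. A concave nondecreasing curve $\ell$ can be enforced, up to a factor $1+\eta$ and an additive constant, if and only if
$$\sup_{\varepsilon\ge0}\{\ell(\varepsilon)-\lambda\varepsilon\}\ge u(\lambda)\quad\text{for every }\lambda\ge0.$$
The same condition governs quickest change detection (Theorem 2).
3. The curve $2L$ can always be enforced, and no smaller factor works for all MDPs. The curve $L$ itself can be enforced exactly when $u$ is convex (Theorem 3).
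4. Computing the value for a known budget is NP-hard, although only one scalar multiplier is involved (Theorem 4).

The defense behind Theorem 2 lets the detector drive the controller. The log-likelihood ratios that feed the alarm also tune the price $\lambda$ against which the victim plays.

*Structure of the paper.* Section 2 discusses earlier work and fixes the class of MDPs. Section 3 states the results and Section 4 gives two examples. The remaining proofs are in the appendix.

## 2 Related work and preliminaries

**Stealthy attacks.** Information constraints on attacks have been studied for linear systems [3], for the control channel of an MDP [21, 22], and for its observations [8]. Santi, Chen and Gündüz [23] show, for a fixed policy with identifiable actions, that a bounded information budget limits the adversary's gain over $T$ rounds to order $\sqrt T$. Under our Assumption 1, Theorem 1 determines that gain up to an additive constant, and it also optimizes the policy.

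Karabag, Ornik and Topcu [11] consider a model with reachability specifications. They prove that the deceiving agent's problem is convex and that designing the supervisor's reference policy is NP-hard. Patil et al. [17] solve a continuous-time minimax problem with a fixed weight on information. These works do not characterize what one defense can guarantee across budgets.

**Robust and risk-averse control.** Replacing a relative entropy constraint by a multiplier is classical [9, 19], and the formula for $L$ follows that idea. For entropic value-at-risk, Hau, Petrik and Ghavamzadeh [10] use it to obtain deterministic optimal policies and a grid search over the multiplier. Corruption-robust reinforcement learning [26] adapts to an unknown amount of corruption, with bounds whose factors depend on the size of the problem.

**Approachability and online algorithms.** The condition in Theorem 2 is a half-space condition in the sense of Blackwell [5], whose theory was extended to stochastic games in [24]. We use its connection with online gradient descent [1, 28]. Here the victim need not observe either coordinate of the payoff, and under partial monitoring half-space conditions are not sufficient in general [18].

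We overcome this with a form of Csiszár's projection inequality [7], in the spirit of least favorable distributions in change detection [25]. A second argument replaces the usual $o(T)$ additive error by a constant, so that bounded budgets are covered too. The constants in Theorem 3 are those of the ski rental problem [12, 20].

**Markov decision processes.** The state space $S$ is finite and the initial state $s_0$ is fixed. At state $s$ the victim has a finite action set $A(s)$, and the adversary has a finite set $\bar A(s)\supseteq A(s)$. We write $P(s,\bar a)$ for the law of the next state when $\bar a$ is executed, and $qw$ for the mean of a function $w$ under a law $q$. The reward $r(s,a,\bar a)\in[0,1]$ may depend on both the chosen and the executed action. The main model of [21] has $\bar A=A$ and a reward that does not depend on $\bar a$.

**Assumption 1.** At least one of the following holds.

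- **(E)** Without attack, every stationary policy of the victim gives an irreducible chain.
- **(R)** Some state $s^\circ$ is reachable from every state under every stationary choice of executed actions.

This assumption is in force throughout. We let $H\ge1$ bound the corresponding expected hitting times. Condition (E) is ergodicity. Condition (R) covers the inventory problem of [21], with $s^\circ$ the empty stock.

Let $g^\star$ be the optimal average reward without attack, and let $p_{\min}$ be the smallest positive transition probability. Put $\kappa=\max\{1,\ln(1/p_{\min})\}$.

## 3 Optimal defenses on the control channel

### 3.1 The attack game

**Problem description.** In round $t$ the victim observes $s_t$ and sends $a_t$. The adversary, who sees $a_t$ and the whole past, executes $\bar a_t$. The victim observes only the states and her own actions. Policies and attacks may be randomized and history dependent.

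The loss in round $t$ is $c_t=c(s_t,a_t,\bar a_t)$, where $c=g^\star-r$. Let $D_T=\mathbb E\sum_{t<T}c_t$. Let $K_T$ be the KL divergence of the law of $(s_0,a_0,\dots,s_T)$ under attack from its law under the same policy without attack. For stationary strategies in the model of [21], $K_T/T$ tends to the information rate $I(\pi,\phi)$.

Call $\bar a$ *admissible* at $(s,a)$ if $P(s,\bar a)\ll P(s,a)$, and let $\Phi(s,a)$ be the set of distributions on admissible actions. For $\varphi\in\Phi(s,a)$, let $P(s,\varphi)$ and $c(s,a,\varphi)$ denote averages over $\bar a\sim\varphi$. Define
$$k(s,a,\varphi)=\mathrm{KL}\big(P(s,\varphi),P(s,a)\big)\in[0,\kappa].$$

If $K_T<\infty$, only admissible actions are executed before time $T$. Let $\varphi_t$ be the law of $\bar a_t$ given $(s_0,a_0,\dots,s_t,a_t)$. Conditioning and the chain rule give
$$D_T=\mathbb E\sum_{t<T}c(s_t,a_t,\varphi_t),\qquad K_T=\mathbb E\sum_{t<T}k_t,\qquad k_t=k(s_t,a_t,\varphi_t).\tag{1}$$

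**The priced game.** For a price $\lambda\ge0$, define
$$(\mathcal B_\lambda w)(s)=\min_{a\in A(s)}\ \max_{\varphi\in\Phi(s,a)}\big\{c(s,a,\varphi)-\lambda k(s,a,\varphi)+P(s,\varphi)w\big\}.\tag{2}$$
The inner problem is a concave maximization. For a deterministic stationary policy $\pi$, let $\mathcal B^\pi_\lambda$ be the same operator with $a=\pi(s)$.

**Lemma 1.** *For each $\lambda\ge0$ there is a unique number $u(\lambda)$ such that $\mathcal B_\lambda w=w+u(\lambda)$ has a solution. One solution $w_\lambda$ has span at most $2H$. The same holds for $\mathcal B_\lambda^\pi$, with a number $u^\pi(\lambda)$, and $u=\min_\pi u^\pi$.*

*The function $u$ is nonincreasing and $\kappa$-Lipschitz, with values in $[0,1]$. If $r$ does not depend on $\bar a$, then $u(\lambda)\le H^2/(2\lambda)$.*

We denote by $\phi_\lambda$ a stationary attack that attains the inner maximum in (2) for $w_\lambda$ at every pair $(s,a)$.

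### 3.2 Defending against a known budget

Define
$$\mathrm{OPT}_T(B)=\inf_{\text{policies}}\ \sup_{\text{attacks}:\,K_T\le B}D_T,\qquad L(\varepsilon)=\inf_{\lambda\ge0}\{u(\lambda)+\lambda\varepsilon\}.$$

**Theorem 1.** *Under Assumption 1:*

*(i) For all $T\ge1$ and $B>0$,*
$$|\mathrm{OPT}_T(B)-TL(B/T)|\le2H.$$
*A deterministic stationary policy guarantees $D_T\le TL(B/T)+2H$ against all attacks with $K_T\le B$.*

*(ii) Fix $\varepsilon>0$. For each $T$ there is one attack that achieves $K_T\le\varepsilon T$ and $D_T\ge TL(\varepsilon)-O(T^{3/4})$ against every policy.*

Thus the game has the asymptotic value $L(\varepsilon)$. Against a known rate, the victim's long-run reward is not improved by randomizing her actions, by using memory, or by keeping her policy secret.

### 3.3 Enforceable trade-offs

A *curve* is a continuous, concave, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$. The function $L$ is a curve. We write
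$$\ell^*(\lambda)=\sup_{\varepsilon\ge0}\{\ell(\varepsilon)-\lambda\varepsilon\}.$$

**Definition 1 (Enforceable curve).** A curve $\ell$ is *enforceable* if, for every $\eta>0$, there are a policy and a constant $C$ such that
$$D_T\le(1+\eta)\,T\,\ell(K_T/T)+C\tag{3}$$
for every horizon $T$ and every attack with $K_T<\infty$.

The policy is told neither the horizon nor the budget. Since $C$ is constant, (3) is meaningful from bounded budgets up to budgets linear in $T$.

Concavity is not a restriction. A continuous nondecreasing function has property (3) if and only if it lies above an enforceable curve (Appendix A.4).

The second definition uses the worst-case setting of Lorden [14], in which the attack starts at an unknown time.

**Definition 2 (Curve enforceable with an alarm).** A curve $\ell$ is *enforceable with an alarm* if, for every $\eta>0$, there is a constant $C$ with the following property. For each $\bar T>1$ there are a policy and a stopping rule $\tau$, with $\mathbb E[\tau]\ge\bar T$ without attack, such that
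$$\mathbb E\sum_{t=\nu}^{\nu+N-1}c_t\le\mathbb E[N]\left(\ell\Big(\frac{\ln\bar T}{\mathbb E[N]}\Big)+\eta\right)+C,\qquad N=\min\{\tau-\nu,n\}.\tag{4}$$
This must hold for all $\nu\ge0$, all $n\ge1$ and all attacks starting at $\nu$, admissible or not. The expectations are conditional on $\tau>\nu$ and on any history up to $\nu$ that is possible without attack.

To interpret (4), take $\varepsilon>0$ and $x>\ell(\varepsilon)+\eta$. For large $\bar T$, any attack that costs at least $x$ per round over these $N$ rounds has $\mathbb E[N]\le\ln\bar T/\varepsilon$.

**Theorem 2.** *Under Assumption 1, the following are equivalent for a curve $\ell$.*

*(a) $\ell^*(\lambda)\ge u(\lambda)$ for every $\lambda\ge0$.*

*(b) $\ell$ is enforceable.*

*(c) $\ell$ is enforceable with an alarm.*

*If (a) holds, deterministic policies suffice in (b) and (c). If (a) fails at $\lambda$, then (b) and (c) already fail against the stationary attack $\phi_\lambda$.*

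**The price-tracking policy.** The proof uses the following policy. Let
$$f(\lambda)=\max_{0\le\varepsilon\le\kappa}\{\ell(\varepsilon)-\lambda\varepsilon\},$$
and let $f'$ be its right derivative. The parameters are $R,\alpha>0$, $\gamma\in(0,1)$ and $\delta\in(0,1/2]$. The victim keeps a price $\lambda_t\in[0,R]$, initially $0$. In round $t$ she proceeds as follows.

1. She plays an optimal action $a_t$ of the $\gamma$-discounted game with price $\lambda_t$. Let $q_t$ be the law of the next state under the adversary's best reply to $a_t$ in that game.
2. She observes $s_{t+1}$ and computes
$$z_t=\ln\Big((1-\delta)\frac{q_t(s_{t+1})}{P(s_{t+1}|s_t,a_t)}+\delta\Big).$$
3. She sets $\lambda_{t+1}$ to the projection of $\lambda_t-\alpha\big(z_t+f'(\lambda_t)\big)$ on $[0,R]$.

Evidence of an attack lowers the price, so the victim prepares for an adversary to whom information is cheap. For (c), the alarm is the CUSUM rule applied to $(z_t)$. For (b), the policy is switched on only after a preliminary test fires.

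### 3.4 The cost of not knowing the budget

**Theorem 3.** *Under Assumption 1:*

*(i) The curve $2L$ is enforceable. Hence, for every $\eta>0$, there are a policy and a constant $C$ such that*
$$D_T\le(2+\eta)\,\mathrm{OPT}_T(B)+C$$
*for all $T$, all $B>0$ and all attacks with $K_T\le B$.*

*(ii) More generally, for every $\varepsilon_0>0$ and $\theta\in(0,1]$ there is an enforceable curve $\ell$ with*
$$\ell(\varepsilon_0)\le(1+\theta)L(\varepsilon_0)\quad\text{and}\quad\ell\le(1+1/\theta)L.$$

*(iii) The factors $2$ and $1+1/\theta$ cannot be lowered uniformly over MDPs and $\varepsilon_0$, and stationary policies achieve no uniform factor. This holds already under (E), with $\bar A=A$ and rewards that depend only on the state.*

*(iv) The curve $L$ is enforceable if and only if $u$ is convex.*

Suppose that $r$ does not depend on $\bar a$, as in [21]. Then $L(0)=0$ by Lemma 1, so the policies in (ii) have bounded total loss when there is no attack. The victim can therefore approach the max-min value at any chosen rate without giving up any long-run nominal reward.

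### 3.5 Computing the value

**Theorem 4.** *Given an MDP with rational data and rational numbers $\varepsilon>0$ and $v$, it is NP-hard to decide whether the max-min reward $g^\star-L(\varepsilon)$ is at least $v$. This holds already under (E), with $\bar A=A$ and rewards that depend only on the state.*

*Under Assumption 1, $O(H/\eta^2)$ applications of the operators (2) determine $L(\varepsilon)$ to within $\eta\in(0,1)$.*

The hardness concerns exponentially small gaps. The reduction encodes truth assignments as points on a line. The closest earlier result we know is the hardness of quadratic programming with one negative eigenvalue over general polytopes [16]. Here the feasible set must come from the policies of an MDP.

## 4 Examples

### 4.1 A safe action and a risky action

**Description.** Let $m$ be large, $p=e^{-m}$ and $\rho=m^{-1/2}$. The process alternates between a decision state of cost $0$ and one of three outcome states, of costs $0$, $1$ and $\rho+p$. The reward is one minus the cost. The decision state has three actions.

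- *Safe* leads to the outcome of cost $\rho+p$.
- *Risky* leads to cost $1$ with probability $p$, and to cost $0$ otherwise.
- *Fail* leads to cost $1$.

The only admissible substitution replaces *risky* by *fail*. The Gibbs variational formula gives
$$2u(\lambda)=\min\big\{\rho,\ \lambda\ln(1-p+pe^{1/\lambda})-p\big\}.$$
At $\lambda_1=(1-\rho-p)/m$ the second term is at least $1-\lambda_1m-p=\rho$, so $u(\lambda_1)=\rho/2$. The prices $0$ and $1/m$ give
$$L(\varepsilon)\le\min\{\rho/2,\ (\varepsilon+1)/m\}.$$

**Proof of Theorem 3(iii).** Take $\varepsilon_0=m$. Suppose that $\ell$ is enforceable, with $\ell(m)\le(1+\theta)L(m)$ and $\ell\le ML$. By Theorem 2, and because $\ell$ is bounded and continuous, some $\varepsilon$ satisfies
$$\ell(\varepsilon)\ge\rho/2+\lambda_1\varepsilon.$$
We must have $\varepsilon\le m$, since otherwise concavity gives $\ell(\varepsilon)\le\rho\varepsilon/m<\lambda_1\varepsilon$. Hence $x=2\lambda_1\varepsilon/\rho$ is at most $\theta$, and
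$$M\ge\frac{\rho/2+\lambda_1\varepsilon}{(\varepsilon+1)/m}=\frac{1+x}{x/(1-\rho-p)+2\rho}\ge\frac{1+\theta}{\theta/(1-\rho-p)+2\rho}.$$
The right side tends to $1+1/\theta$ as $m\to\infty$. The case $\theta=1$ shows that the factor $2$ cannot be lowered.

A stationary policy that does not always play *risky* has a positive average loss without attack, whereas $L(0)=0$. The policy that always plays *risky* can be made to lose $(1-p)/2$ per round, whereas $L\le\rho/2$. Its factor is at least $(1-p)\sqrt m$.

This example satisfies (R). Lemma 5 turns it into one that satisfies (E), with arbitrarily small changes in these bounds. ∎

### 4.2 Model error and entropic value-at-risk

Take an MDP satisfying (E), with reward $r(s,a)$. Give the adversary, for each state $s'$, an action that moves to $s'$ surely. He can then produce any transition law that is absolutely continuous with respect to the nominal one. This is relative entropy robust control.

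The entropic value-at-risk [2] of the regret $X_T=\sum_{t<T}c_t$ at level $\delta\in(0,1)$ is
$$\mathrm{EVaR}_\delta(X_T)=\sup\{\mathbb E_QX_T:\ \mathrm{KL}(Q,\mathbb P)\le\ln(1/\delta)\},$$
where $\mathbb P$ is the nominal law of the trajectory.

Under any policy, the laws of attacks with $K_T\le\ln(1/\delta)$ are among these $Q$. Under a deterministic policy, every such $Q$ is the law of an attack. Theorem 3(i) therefore gives, for each $\eta>0$, one policy and one constant $C$ with
$$\mathrm{EVaR}_\delta(X_T)\le(2+\eta)\inf_{\text{policies}}\mathrm{EVaR}_\delta(X_T)+C$$
for all horizons and all levels at once.

## 5 Conclusions

For known finite MDPs satisfying Assumption 1, the function $u$ determines every trade-off between loss and detectability that the victim can enforce. A deterministic stationary policy suffices against a known budget. Against an unknown budget, a policy that reacts to its own detector loses at most a further factor arbitrarily close to 2. Extending the characterization to attacks on the observations, and to victims who must learn the model, is left for future work.

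## A Appendix

### Limitations of the work

The victim knows the model and observes the true state. The constant in (3) depends on the MDP, the curve and $\eta$. We give no explicit bound on it, because Lemma 4 is not quantitative.

### A.1 The priced game

**Proof of Lemma 1.** We use the vanishing discount method (see [15] for MDPs). The operator $\mathcal B_\lambda$ is monotone and commutes with adding constants. For $\gamma\in(0,1)$, the value $V$ of the discounted game is the unique solution of $V=\mathcal B_\lambda(\gamma V)$.

Dropping the term $\lambda k$ gives $(1-\gamma)V\le g^\star$. Letting the action through gives $(1-\gamma)V\ge g^\star-1$. The loss $c$ lies in the same interval. If $a$ and $\varphi$ are optimal at $s$, it follows that
$$P(s,a)V-1\le V(s)\le P(s,\varphi)V+1.$$

Apply optional stopping at hitting times. Under (E), the left inequality gives $V(s)\ge V(s')-H$ for all $s,s'$. Under (R), the two inequalities give $|V(s)-V(s^\circ)|\le H$. In both cases the span of $V$ is at most $2H$.

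Put $w^\gamma_\lambda=\gamma(V-V(s_0))$. Then
$$\mathcal B_\lambda w^\gamma_\lambda=w^\gamma_\lambda+(1-\gamma)V.\tag{5}$$
A subsequential limit as $\gamma\to1$ gives $w_\lambda$ and $u(\lambda)$. Iterating the limit equation gives
$$\|\mathcal B_\lambda^n0-nu(\lambda)\|_\infty\le2H.\tag{6}$$
So $u(\lambda)$ is unique. It is at most $1$, and it inherits monotonicity and the Lipschitz bound from $\mathcal B_\lambda$.

The same argument applies to $\mathcal B^\pi_\lambda$. We have $u\le u^\pi$, with equality when $\pi$ attains the minimum in $\mathcal B_\lambda w_\lambda$.

It also applies to the operator without attack, whose constant is $0$ by the definition of $g^\star$. This gives $u\ge0$. It also shows that the expected loss over any period without attack is at least $-2H$.

Finally, let $w$ solve the equation without attack. By Pinsker's inequality,
$$\big(P(s,\varphi)-P(s,a)\big)w-\lambda k\le H\sqrt{2k}-\lambda k\le H^2/(2\lambda).$$
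If $r$ does not depend on $\bar a$, this gives $\mathcal B_\lambda w\le w+H^2/(2\lambda)$, and the last claim follows. ∎

We record two consequences. First, by (5) and (6), $u(\lambda)$ lies between the minimum and the maximum of $(1-\gamma)V$. Together with the contraction property of the discounted operator, this gives
$$\|\mathcal B_\lambda w^\gamma_\lambda-w^\gamma_\lambda-u(\lambda)\|_\infty\le2H(1-\gamma),\qquad\|w^\gamma_\lambda-w^\gamma_\mu\|_\infty\le\frac{2\kappa|\lambda-\mu|}{1-\gamma}.\tag{7}$$

Second, summing the exact equations along a trajectory and using (1) gives
$$D_T\le Tu^\pi(\lambda)+\lambda K_T+2H\quad\text{under }\pi,\text{ for every attack with }K_T<\infty,\tag{8}$$
$$D_T\ge Tu(\lambda)+\lambda K_T-2H\quad\text{under }\phi_\lambda,\text{ for every policy}.\tag{9}$$
Both inequalities also hold conditionally between bounded stopping times, with $T$ replaced by the expected duration.

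The next lemma replaces the unobserved information $k$ by an observable score.

**Lemma 2.** *Fix $(s,a)$, a function $w$ and a price $\lambda>0$. Let $\varphi^\star$ attain the inner maximum $M$ in (2), and let $q=P(s,\varphi^\star)$. Then $z^\star=\ln(q/P(s,a))$ is finite on the support of $P(s,a)$, and*
$$c(s,a,\varphi)+P(s,\varphi)w\le M+\lambda P(s,\varphi)z^\star\quad\text{for all }\varphi\in\Phi(s,a).$$

**Proof.** Move from $\varphi^\star$ towards $\varphi$. If $P(s,\varphi)$ charged a zero of $q$, the directional derivative of the objective would be $+\infty$, contradicting optimality. Taking $\varphi$ to be the point mass at $a$ proves finiteness.

The directional derivative is therefore
$$c(s,a,\varphi)-c(s,a,\varphi^\star)+\big(P(s,\varphi)-q\big)(w-\lambda z^\star),$$
and it is nonpositive. Since $qz^\star=k(s,a,\varphi^\star)$, this is the claim. ∎

We also use the following bound from [28]. Run projected gradient descent on $[0,R]$, with step $\alpha$, on convex functions $g_t$ whose subgradients are bounded by $G$. Over any $N$ consecutive rounds, and for every $\mu\in[0,R]$,
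$$\sum_t\big(g_t(\lambda_t)-g_t(\mu)\big)\le\frac{R^2}{2\alpha}+\frac{\alpha G^2N}{2}.\tag{10}$$
This holds on every path. It follows by summing
$$(\lambda_{t+1}-\mu)^2\le(\lambda_t-\mu)^2-2\alpha\big(g_t(\lambda_t)-g_t(\mu)\big)+\alpha^2G^2.$$

### A.2 Proof of Theorem 1

**(i)** There are finitely many deterministic stationary policies, so one of them satisfies
$$\inf_\lambda\{u^\pi(\lambda)+\lambda B/T\}=L(B/T).$$
Inequality (8) gives the upper bound.

For the lower bound, fix any policy and let $F(B)=\sup\{D_T:K_T\le B\}$. The adversary can mix two attacks by an initial coin toss. Under mixing, $D_T$ is linear and $K_T$ is convex. Hence $F$ is concave and nondecreasing.

Let $\lambda\ge0$ be a supergradient of $F$ at $B$. Then $B$ maximizes $F(B')-\lambda B'$ over $B'\ge0$. By (9), $F(B)-\lambda B\ge Tu(\lambda)-2H$. Therefore $F(B)\ge TL(B/T)-2H$.

**(ii)** We use dual descent with a hard stop, as in [4]. Let $T\ge2$ and $1-\gamma=T^{-1/4}$. In round $t$ the adversary plays a maximizer in (2) for the price $\lambda_t$ and the function $w^\gamma_{\lambda_t}$. Starting from price $0$, he obtains $\lambda_{t+1}$ by projecting $\lambda_t+T^{-1/2}(k_t-\varepsilon)$ on $[0,1/\varepsilon]$.

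He stops attacking at the first time $\sigma$ at which $\sum_{t<\sigma}k_t>\varepsilon T-\kappa$, or at $\sigma=T$ if this has not happened. The price is a function of the observed history, so (1) gives $K_T\le\varepsilon T$.

By (7), and since $u(\lambda)\ge L(\varepsilon)-\lambda\varepsilon$,
$$\mathbb E\sum_{t<\sigma}c_t\ge\mathbb E\Big[\sigma L(\varepsilon)+\sum_{t<\sigma}\lambda_t(k_t-\varepsilon)\Big]-O(T^{3/4}).$$

Apply (10) to $g_t(\lambda)=\lambda(\varepsilon-k_t)$, with $\mu=0$ if $\sigma=T$ and $\mu=1/\varepsilon$ otherwise. In both cases the last sum is at least $T-\sigma-O(\sqrt T)$. The claim follows because $L\le1$ and the rounds after $\sigma$ contribute at least $-2H$. ∎

### A.3 Proof of Theorem 2: sufficiency

Assume (a). The function $f$ of Section 3.3 is convex, nonincreasing and $\kappa$-Lipschitz. We claim that
$$f\ge u,\qquad\inf_{\mu\ge0}\{f(\mu)+\mu\varepsilon\}\le\ell(\varepsilon)\quad\text{for all }\varepsilon\ge0.\tag{11}$$

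The second inequality follows from $f\le\ell^*$ and concave duality. For the first, let $\bar\lambda$ be a supergradient of $\ell$ at $\kappa$. For $\lambda\ge\bar\lambda$ we have $f(\lambda)=\ell^*(\lambda)$. For $\lambda<\bar\lambda$, the Lipschitz bound on $u$ gives
$$f(\lambda)\ge\ell(\kappa)-\lambda\kappa=\ell^*(\bar\lambda)+\kappa(\bar\lambda-\lambda)\ge u(\lambda).$$

The scores of the price-tracking policy satisfy $\ln\delta\le z_t\le\kappa$. Without attack, $e^{z_t}$ has conditional mean one. We will use the variational inequality
$$\mathbb E_QX\le\mathrm{KL}(Q,\mathbb P)+\ln\mathbb E_{\mathbb P}e^X.\tag{12}$$
It shows that, under attack, the conditional mean of $z_t$ given the observed history is at most $k_t$.

**Lemma 3.** *For every $\zeta>0$, the parameters and a constant $C_1$ can be chosen so that the following holds. Suppose the price-tracking policy runs for the $N$ rounds between two bounded stopping times, and the adversary uses admissible actions. Then, conditionally on the past and for every $\mu\ge0$,*
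$$\mathbb E\sum c_t\le\mathbb E\Big[N\big(f(\mu)+\zeta\big)+\min\{\mu,R\}\sum z_t\Big]+C_1.$$

**Proof.** Write $G=2\kappa+\ln(1/\delta)$. Choose $R,\gamma,\delta,\alpha$, in this order, so that each of
$$f(R)-\inf f,\qquad2H(1-\gamma),\qquad2R\delta,\qquad\alpha\Big(\frac{G^2}2+\frac{2\kappa G}{1-\gamma}\Big)$$
is at most $\zeta/4$.

Put $w_t=w^\gamma_{\lambda_t}$, and view $z_t$ as a function of the next state. In the notation of Lemma 2, $z_t\ge z^\star-2\delta$. That lemma, (7) and (11) give, for every admissible $\bar a$,
$$c(s_t,a_t,\bar a)+P(s_t,\bar a)w_t-w_t(s_t)\le f(\lambda_t)+\lambda_tP(s_t,\bar a)z_t+\zeta/2.\tag{13}$$
When $\lambda_t=0$, this follows from (7) and (11) alone.

Since $|\lambda_{t+1}-\lambda_t|\le\alpha G$ and $\|w_t\|_\infty\le2H$, (7) also gives
$$\sum\big(w_t(s_t)-w_t(s_{t+1})\big)\le4H+\frac{2\kappa\alpha GN}{1-\gamma}.$$

Sum (13) and take expectations. Then apply (10) to $g_t(\lambda)=f(\lambda)+\lambda z_t$, with comparison point $\min\{\mu,R\}$. The claim holds with $C_1=4H+R^2/(2\alpha)$. ∎

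**(a) implies (c).** Run the price-tracking policy with $\zeta=\eta$. Let $W_0=0$ and $W_{t+1}=(W_t+z_t)^+$. Raise the alarm when $W_t\ge\ln\bar T$, or when a transition occurs that is impossible without attack. On such a transition set $z_t=0$.

Let $Y_0=0$ and $Y_{t+1}=(1+Y_t)e^{z_t}$. Without attack, $Y_t-t$ is a martingale, and $Y_\tau\ge\bar T$ when $\tau<\infty$. Thus $\mathbb E[\tau\wedge n]\ge\bar T\,\mathbb P(\tau\le n)$ for all $n$, which implies $\mathbb E[\tau]\ge\bar T$.

Under attack, the scores of the $N$ rounds in (4) add up to at most $W_{\nu+N}\le\ln\bar T+\kappa$.

An inadmissible action violates (13) by at most a constant. It also triggers the alarm with probability at least $p_{\min}$. So the expected number of such actions up to the alarm is at most $1/p_{\min}$.

The proof of Lemma 3 now gives
$$\mathbb E\sum c_t\le\mathbb E[N]\big(f(\mu)+\eta\big)+\mu\ln\bar T+C,$$
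with $C$ independent of $\mu$ and $\bar T$. Minimizing over $\mu$ and using (11) proves (4).

For (b), the error $\zeta N$ in Lemma 3 is too large when the budget is small. The next lemma lets us avoid it.

**Lemma 4.** *There are a deterministic stationary policy $\pi_\infty$ and a price $\lambda_\infty\ge1$ such that $u^{\pi_\infty}=u$ on $[\lambda_\infty,\infty)$. Moreover, either $u\equiv0$ or $u>0$ everywhere.*

**Proof.** By Wilkie's theorem [27], a subset of $\mathbb R$ that is first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. See [6] for this kind of argument in stochastic games.

The equations in Lemma 1 define the graphs of $u$ and $u^\pi$ in this structure. The finitely many definable sets $\{\lambda:u^\pi(\lambda)=u(\lambda)\}$ cover $[0,\infty)$. One of them therefore contains a half-line.

For the second claim, suppose that $u^\pi(\lambda)=0$ for some $\pi$ and some $\lambda>0$. Let $\mathcal B^\pi_\lambda w=w$. With $a=\pi(s)$, we have $c(s,a,a)+P(s,a)w\le w(s)$ at every state. The average loss without attack is nonnegative, so equality holds on a recurrent class of the unattacked chain.

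On this class, letting the action through attains the maximum in (2). Lemma 2, with $z^\star=0$, then gives $\mathcal B^\pi_0w\le w$ on the class. The class is closed under admissible actions, so (6) for $\mathcal B_0^\pi$ yields $u^\pi(0)\le0$. Hence $u\equiv0$. ∎

**(a) implies (b).** If $u\equiv0$, use (8) with $\lambda=0$. Otherwise $u(\lambda_\infty)>0$, and we can choose $\beta,\zeta>0$ with
$$3(\lambda_\infty\beta+\zeta)\le\eta\,u(\lambda_\infty),\qquad6\zeta\le\eta\beta.\tag{14}$$
Let $z^\star_t$ be the score that Lemma 2 assigns to the observed transition, for the exact equation of $\pi_\infty$ at price $\lambda_\infty$. It is at most $\kappa$.

*The policy.* The victim alternates between calm and alert phases, starting with a calm one.

- In a calm phase she plays $\pi_\infty$ and adds up the scores $z^\star$ from the start of the phase. The phase ends at the first later time $t$ at which this sum is at least $\beta t$.
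- An alert phase then occupies rounds $t,\dots,2t-1$. In it she runs the price-tracking policy of Lemma 3.

Fix $T$ and an attack with $K_T<\infty$. Below, $C$ denotes constants that do not depend on $T$, on the attack or on $\mu$.

Let $t_1<\dots<t_J$ be the starting times of alert phases up to $T$. Put $t^*=t_J$, or $t^*=0$ if there are none. Since $t_{i+1}>2t_i$, we have $\sum_it_i\le2t^*$. So there are at most $2t^*$ alert rounds before $T$. Also $J\le1+\log_2t^*$ when $J\ge1$. Hence any fixed multiple of $J+1$ is at most $\zeta t^*+C$.

*Alerts cost information.* Without attack, an alert starts at time $t$ with probability at most $te^{-\beta t}$. This follows from Markov's inequality and a union bound over the start of the calm phase. The nominal mean of $e^{\beta t^*/2}$ is therefore bounded uniformly in $T$. By (12), under attack,
$$\mathbb E[t^*]\le2K_T/\beta+C.\tag{15}$$

*Prices $\mu\ge\lambda_\infty$.* On calm phases use (8) at price $\mu$, noting that $u^{\pi_\infty}(\mu)=u(\mu)\le f(\mu)$. On alert phases use Lemma 3, and bound the conditional mean of $z_t$ by $k_t$. Adding over the phases gives
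$$D_T\le Tf(\mu)+\mu K_T+3\zeta\,\mathbb E[t^*]+C.$$
By (14), (15) and $\mu\ge1$, the third term is at most $\eta\mu K_T+C$.

*Prices $\mu<\lambda_\infty$.* By Lemma 2, the expected loss in a calm phase is at most $2H$ plus the expected sum of $u(\lambda_\infty)+\lambda_\infty z^\star_t$ over the phase. Here $u(\lambda_\infty)\le u(\mu)\le f(\mu)$.

The rule that ends calm phases bounds the total of all calm scores before $T$ by
$$\sum_i(\beta t_i+\kappa)+\beta T\le3\beta T+\kappa J.$$
Treating alert phases as before, and using $t^*\le T$, we get
$$D_T\le Tf(\mu)+\mu K_T+3(\lambda_\infty\beta+\zeta)T+C.$$
By (14), the third term is at most $\eta Tf(\mu)$.

In both cases $D_T\le(1+\eta)\big(Tf(\mu)+\mu K_T\big)+C$. Minimizing over $\mu$ and using (11) proves (3). ∎

### A.4 Proof of Theorem 2: necessity

**(b) implies (a).** Under $\phi_\lambda$, the rate $\varepsilon_T=K_T/T$ lies in $[0,\kappa]$. By (3) and (9),
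$$u(\lambda)\le(1+\eta)\ell(\varepsilon_T)-\lambda\varepsilon_T+\frac{C+2H}T\le\ell^*(\lambda)+\eta\,\ell(\kappa)+\frac{C+2H}T.$$
Let $T\to\infty$ and then $\eta\to0$.

**(c) implies (a).** We choose the change time as in Lai [13]. Let $b=\ln\bar T$ be large and let $n=\lceil b^2\rceil$. Without attack, some multiple $\nu$ of $n$ satisfies $\mathbb P(\tau>\nu)>0$ and
$$\mathbb P(\tau\le\nu+n\mid\tau>\nu)\le n/\bar T.$$
Otherwise, summing a geometric series would give $\mathbb E[\tau]<\bar T$. Condition on a history up to $\nu$ for which the same bound holds, and start $\phi_\lambda$ at time $\nu$.

Let $K$ be the divergence between the attacked and unattacked trajectories, stopped at $\nu+N$. Under attack, the event $\{\tau\le\nu+n\}$ has probability at least $1-\mathbb E[N]/n$. The data processing inequality gives
$$\kappa\,\mathbb E[N]\ge K\ge\Big(1-\frac{\mathbb E[N]}n\Big)\ln\frac{\bar T}n-\ln2\ge b-\ln(2n)-\frac{\mathbb E[N]}b.$$
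In particular, $\mathbb E[N]\ge b/(2\kappa)$ for large $b$.

By (9) and (4),
$$u(\lambda)\mathbb E[N]+\lambda K-2H\le\mathbb E[N]\big(\ell^*(\lambda)+\eta\big)+\lambda b+C.$$
Insert the lower bound on $K$, divide by $\mathbb E[N]$, and let $\bar T\to\infty$. This gives $u(\lambda)\le\ell^*(\lambda)+\eta$ for every $\eta>0$. ∎

**Functions that are not concave.** Suppose that a continuous nondecreasing function $\ell$ has property (3). Take $\eta_j\to0$, the corresponding policies and constants $C_j$, and horizons $T_j\to\infty$ with $C_j/T_j\to0$. Let $F_j$ be the function $F$ of Appendix A.2 for the $j$th policy and horizon.

The functions $\ell_j(\varepsilon)=F_j(\varepsilon T_j)/T_j$ are concave and nondecreasing, with values in $[-2H/T_j,1]$. A subsequence converges locally uniformly on $(0,\infty)$. The limit, extended continuously to $0$, is a curve $\tilde\ell\le\ell$.

By (9), for each $\lambda$ some $\varepsilon_j\in[0,\kappa]$ satisfies $\ell_j(\varepsilon_j)-\lambda\varepsilon_j\ge u(\lambda)-2H/T_j$. Replacing $\varepsilon_j$ by $\varepsilon_j+x$, with $x>0$, lowers the left side by at most $\lambda x$. Pass to the limit and let $x\to0$. We get $\tilde\ell^*\ge u$, so $\tilde\ell$ is enforceable. The converse is immediate.

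### A.5 Proof of Theorem 3

Part (iii) was proved in Section 4.1. Part (i) follows from (ii) with $\theta=1$, together with Theorem 1.

**(ii)** For all $\lambda,\varepsilon\ge0$,
$$L(\varepsilon)\ge\min\{u(\lambda),\lambda\varepsilon\}.\tag{16}$$
Indeed, $u(\mu)\ge u(\lambda)$ for $\mu\le\lambda$, and $\mu\varepsilon\ge\lambda\varepsilon$ for $\mu\ge\lambda$.

Let $\mu_0$ attain the infimum defining $L(\varepsilon_0)$, and put
$$\ell(\varepsilon)=\min\big\{(1+\theta)(u(\mu_0)+\mu_0\varepsilon),\ (1+1/\theta)L(\varepsilon)\big\}.$$
This curve satisfies both upper bounds. For each $\lambda>0$ we find $\varepsilon$ with $\ell(\varepsilon)\ge u(\lambda)+\lambda\varepsilon$.

- If $\lambda\ge\mu_0$, choose $\lambda\varepsilon=\theta u(\lambda)$. Then $u(\lambda)+\lambda\varepsilon=(1+\theta)u(\lambda)\le(1+\theta)u(\mu_0)$.
- If $\lambda<\mu_0$, choose $\lambda\varepsilon=u(\lambda)/\theta$. Then $u(\lambda)+\lambda\varepsilon=(1+\theta)\lambda\varepsilon\le(1+\theta)\mu_0\varepsilon$.

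In both cases (16) gives
$$u(\lambda)+\lambda\varepsilon=(1+1/\theta)\min\{u(\lambda),\lambda\varepsilon\}\le(1+1/\theta)L(\varepsilon).$$
So $\ell^*\ge u$ on $(0,\infty)$. This extends to $0$, because $\ell^*$ is nonincreasing and $u$ is continuous. Theorem 2 applies.

**(iv)** The function $L^*$ is the supremum of the nonincreasing affine minorants of $u$. Since $u$ is continuous and nonincreasing, $L^*\ge u$ holds exactly when $u$ is convex. ∎

### A.6 Proof of Theorem 4

**Approximation.** Since $0\le u\le1$, an optimal price satisfies $\lambda\varepsilon\le1$. Rounding it up to a multiple of $\eta/(2\varepsilon)$ increases $u(\lambda)+\lambda\varepsilon$ by at most $\eta/2$. There are $O(1/\eta)$ such prices. By (6), $\lceil4H/\eta\rceil$ iterations give each value of $u$ to within $\eta/2$.

For hardness we first build an instance satisfying (R). The following lemma then gives (E).

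**Lemma 5.** *Suppose every path from any state eventually returns to $s_0$, and each return is made from a state with a single action. Let those states jump instead, with probability $\iota>0$, to a uniformly chosen state. The new MDP satisfies (E). The numbers $g^\star$ and $g^\star-u(\lambda)$ change by at most $2H\iota$, uniformly in $\lambda$.*

**Proof.** Every state leads to a state that can jump anywhere, so (E) holds. No attack is possible at the modified states. Write the equations of Lemma 1 with $-r$ in place of $c$. Their old solutions have span at most $2H$, so they solve the new equations to within $2H\iota$. Iterating the operators proves the claim. ∎

**Hardness.** We reduce from 3-SAT, with $n$ variables and $m$ clauses.

*Step 1: representing sets.* Consider an acyclic graph with two leaves, labelled $0$ and $1$. At a choice node the victim selects a successor. At a chance node a successor is drawn uniformly and a bonus is paid. Let $X$ be the label of the leaf reached. For a node $v$ and a real number $x$, define
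$$F_v(x)=\min_\pi\mathbb E_v^\pi\big[(x-X)^2-\text{total bonus}\big].$$
At a choice node, $F_v$ is the minimum over the successors. At a chance node, it is their average minus the bonus.

Say that $v$ *represents* a finite set $Y$ *at scale* $d$ if
$$\min\{\operatorname{dist}(x,Y),d\}^2\le F_v(x)\le\operatorname{dist}(x,Y)^2\quad\text{for all }x.$$
This property passes to smaller scales. The leaves represent $\{0\}$ and $\{1\}$ at every scale. A choice node represents the union of the sets of its successors.

Suppose two nodes represent disjoint sets $Y,Y'\subset d\mathbb Z$ at scale $d$. Let $\operatorname{mid}(Y,Y')$ be the set of midpoints of pairs in $Y\times Y'$ at distance $d$, and assume it is nonempty. We claim that a chance node over the two nodes, with bonus $d^2/4$, represents $\operatorname{mid}(Y,Y')$ at scale $d/2$.

For a pair at distance $d$,
$$\tfrac12(x-y)^2+\tfrac12(x-y')^2-\tfrac{d^2}4=\big(x-\tfrac{y+y'}2\big)^2.$$
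This proves the upper bound. For the lower bound, if $x$ is at distance at least $d$ from one of the sets, the new function is at least $d^2/2-d^2/4=(d/2)^2$. Otherwise the nearest points of $Y$ and $Y'$ are less than $2d$ apart. They are then exactly $d$ apart, and the identity applies.

*Step 2: assignments.* For $\omega\in\{0,1\}^n$, start from $(y_0,y_0')=(0,1)$ and set
$$y_j'=\frac{y_{j-1}+y_{j-1}'}2,\qquad y_j=\begin{cases}y_{j-1}&\text{if }\omega_j=0,\\y_{j-1}'&\text{if }\omega_j=1.\end{cases}$$
Then $y_j$ is an even multiple of $2^{-j}$, and $y_j'$ is an adjacent odd multiple. The code points $x(\omega)=(y_n+y_n')/2$ are distinct and at least $2^{-n}$ apart.

Fix a literal. Let $Y_j$ and $Y_j'$ collect the values of $y_j$ and $y_j'$ over the assignments that satisfy it. Then $Y_j$ equals $Y_{j-1}$, $Y_{j-1}'$ or their union, according as $\omega_j$ is forced to $0$, forced to $1$, or free.

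Every pair in $Y_j\times Y_j'$ at distance $2^{-j}$ comes from a single satisfying assignment. Indeed, the two points at that distance from $y_j'(\omega)$ are $y_{j-1}(\omega)$ and $y_{j-1}'(\omega)$. If $\omega_j$ is free, both pairs occur. If it is forced, parity excludes the other point from $Y_j$.

Hence $Y_{j+1}'=\operatorname{mid}(Y_j,Y_j')$ for $j<n$, and $\operatorname{mid}(Y_n,Y_n')$ is the set of code points satisfying the literal. By Step 1, a graph with $O(n)$ nodes represents this set at scale $d=2^{-n-1}$.

*Step 3: the formula.* Make each clause a choice node over its distinct literals. Make the root a chance node over the clauses, with no bonus.

If the formula is satisfiable, then $\min_xF_{\rm root}(x)=0$. If it is not, fix any $x$. At most one code point is at distance less than $d$ from $x$, and any such point violates a clause. Hence $F_{\rm root}(x)\ge\Delta:=d^2/m$.

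Write $p_\pi=\mathbb P^\pi(X=1)$ and $e_\pi=p_\pi-\mathbb E^\pi[\text{total bonus}]$. Minimizing over $x$ first shows that
$$\min_\pi(e_\pi-p_\pi^2)\ \begin{cases}=0&\text{if the formula is satisfiable},\\\ge\Delta&\text{otherwise}.\end{cases}\tag{17}$$

*Step 4: the adversary supplies the square.* Turn the graph into an MDP with the root as $s_0$. A chance node has one action. The actions at a choice node lead surely to distinct states, so no substitution is admissible there.

Fix a small rational $h>0$. Give leaf $1$ the cost $h^4/8-h^3/2$, and turn each bonus $b$ into a cost $-h^4b/8$. These costs have expected total
$$h^4e_\pi/8-h^3p_\pi/2.$$

From leaf $X$, the process enters a gamble state with probability $(1+hX)/4$. That state has two actions. The *fair* action leads with equal probabilities to states of cost $+1$ and $-1$. The other action leads surely to the state of cost $+1$.

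Add states of cost zero so that every path returns to the root after the same number $n_0=O(n)$ of rounds, through a state with a single action. Let the reward be $(1-\text{cost})/2$, and let $\varepsilon=2h^4/n_0$.

By Theorem 1, it suffices to consider deterministic stationary policies. The total bonus on any path is at most $1/3$. So a policy that rejects the fair action costs at least $1/4-O(h^3)$ per cycle, and it is not optimal for small $h$.

Any other policy reaches the gamble with probability $y=(1+hp_\pi)/4$ per cycle. The adversary can give the gamble any mean $x\in[0,1]$, at the convex information cost
$$\psi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\tfrac{x^2}2+O(x^4).$$
By convex duality, his gain per cycle is
$$\inf_{\lambda\ge0}\max_x\big\{yx-\lambda(y\psi(x)-2h^4)\big\}=\max\{yx:y\psi(x)\le2h^4\}=h^2\sqrt{1+hp_\pi}+O(h^6).$$

Expanding the square root, the worst-case cost of $\pi$ per cycle is
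$$h^2+\frac{h^4}8(e_\pi-p_\pi^2)+O(h^5),$$
with an absolute constant in the error term.

Take $h$ to be a sufficiently small fixed rational multiple of $\Delta$. By (17), the optimal cost is at most $h^2+h^4\Delta/32$ if the formula is satisfiable. Otherwise it is at least $h^2+3h^4\Delta/32$.

Finally, apply Lemma 5 with $\iota$ a small multiple of $h^4\Delta/n_0^2$, which preserves a gap between the two cases. All numbers have polynomial bit length, so the reduction is polynomial. ∎
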